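# Minimax Causal Effect Estimation from Observational and Interventional Data Through Variance-Matching Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Kladny et al. (2023) combine $n$ confounded observational samples with $m$ interventional samples in a linear Gaussian model. Their main theorem states that the mean squared error of suitable matrix weighted estimators vanishes as $m\to\infty$. We determine how much the observational sample can contribute in the same model. We construct a closed-form weight matrix whose estimator beats interventional least squares for every linear combination of the $p$ causal effects, under arbitrary confounding, once $n$ and $m-p$ exceed a universal constant. For well-conditioned designs with $p^2=o(\min\{n,m\})$, its worst-case gain in total squared error equals that of $(1+o(1))\sqrt{8nm/(n+m)}$ additional randomized samples. We prove that no estimator can guarantee more. For fixed $p$, the same estimator is also asymptotically efficient at every level of confounding, which the earlier weighting schemes are not.

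## 1 Introduction

Randomized experiments give unbiased estimates of causal effects, but they are usually small. Observational samples are larger, but hidden common causes of treatment and outcome bias the estimates obtained from them. When both are available, one would like to use the second to improve on the first.

Kladny et al. (2023) study this problem in a linear Gaussian structural equation model. They combine the two least squares estimators as $W\hat\alpha_I+(I-W)\hat\alpha_O$. Their main result (Thm. 4.4 there) states that the mean squared error tends to zero if $W\to I$ almost surely and $n/m$ has a positive finite limit. Discarding the observational sample has the same property. Their theorem therefore leaves open whether a data-driven weight matrix can guarantee an improvement, and how large it can be.

We answer both questions. Our starting point is that the intervention does not change the structural noise $Y-\alpha^\top X$. At the true effect, the residual variances in the two samples must therefore agree. This equation is informative when confounding is strong, while shrinkage toward $\hat\alpha_O$ is effective when confounding is weak. A weight matrix that uses both gains at every level of confounding.

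Our contributions are as follows.

- We give a weight matrix that strictly improves on $\hat\alpha_I$ in every direction at every sample size (Prop. 4.1). For a second, stronger weight matrix, we prove a dimension-free, two-sided, finite-sample bound on the whole error matrix (Thm. 4.3).
- We find the largest gain that any estimator can guarantee, including its constant, and show that the second weight matrix attains it (Thm. 4.4).
- We show that this estimator is also asymptotically efficient (Thm. 4.5), and that its correction term can be added to existing estimators to improve them (Prop. 5.1).

## 2 Related Work

Most work on this problem treats the confounding bias as a free parameter. Green and Strawderman (1991), Chen et al. (2015) and Rosenman et al. (2023) use Stein shrinkage to reduce total squared error when the dimension is large enough. Berger (1982) and Tan (2015) develop such shrinkage for general known covariance matrices. Hector and Martin (2022) show that some amount of pooling always helps, but the permitted amount depends on the unknown bias.

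A free bias limits what is possible. No single coordinate can be improved uniformly (see Oberst et al., 2022, §2.2), and the experimental estimator remains minimax. Recent work accordingly studies adaptation to the bias (Chen et al., 2021; Armstrong et al., 2025) and sensitivity to it (Lin et al., 2026). Wu et al. (2026) discuss the Bayesian counterpart: under a flat prior on the bias, observational studies add nothing. Our results do not contradict these limits, because in the model of Kladny et al. the bias is tied to the two residual variances.

That tie is known. Ilse et al. (2021) derive equality constraints between observational and interventional parameters in linear Gaussian models, and this is the closest precursor of our approach. Invariance across environments also underlies the methods of Peters et al. (2016) and Rothenhäusler et al. (2019). That an additional valid moment equation reduces asymptotic variance is the principle of the generalized method of moments (Hansen, 1982). Gui (2024) applies it to combine experimental and confounded data using observed covariates. Our Thm. 4.5 is an instance of this principle. To our knowledge, the dominance results and the minimax gain are new. They do not follow from first-order theory, since the variance equation degenerates as the confounding vanishes.

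Our proofs use Stein's (1981) identity and the van Trees argument with a parameter-dependent direction (Gill and Levit, 1995). Obtaining a second-order minimax term by optimizing the Fisher information of a prior goes back to Levit (1980) and Bickel (1981).

## 3 Setting & Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The relations $A\preceq B$ and $A\prec B$ mean that $B-A$ is positive semidefinite and positive definite, respectively.

**Causal Model.** We use the model of Kladny et al. (2023). A hidden confounder $Z$, a treatment $X\in\mathbb R^p$ and an outcome $Y$ satisfy
$$X\leftarrow BZ+\varepsilon_X,\qquad Y\leftarrow\alpha^\top X+\gamma^\top Z+\varepsilon_Y,$$
where $Z,\varepsilon_X,\varepsilon_Y$ are independent, centered, nondegenerate Gaussians. Under the intervention, $X$ is instead drawn from an arbitrary distribution, independently of $(Z,\varepsilon_Y)$. The target is $\alpha$.

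**Confounding.** In both settings, $U=Y-\alpha^\top X$ has the same law $\mathcal N(0,\sigma^2)$. Put $\Sigma=\mathrm{Cov}_{\rm obs}(X)$, and let $\Delta=\Sigma^{-1}\mathbb E_{\rm obs}[XU]$ be the confounding bias. The unknown parameter $\theta=(\alpha,\sigma,\Sigma,\Delta)$ ranges over
$$\Theta=\{\theta:\ \sigma>0,\ \Sigma\succ0,\ \Delta^\top\Sigma\Delta<\sigma^2\}.$$
Every point of $\Theta$ occurs, even with a scalar $Z\sim\mathcal N(0,1)$. To see this, take $\gamma^2\in(\Delta^\top\Sigma\Delta,\sigma^2)$, $B=\Sigma\Delta/\gamma$, $\mathrm{Cov}(\varepsilon_X)=\Sigma-BB^\top$ and $\mathrm{Var}(\varepsilon_Y)=\sigma^2-\gamma^2$.

**Data.** We observe $n$ observational samples $(X_O,y_O)$ and $m$ interventional samples $(X_I,y_I)$, all independent. Let
$$H=X_I^\top X_I,\qquad M=\frac1nX_O^\top X_O,\qquad k=m-p,\qquad N=\frac{nm}{n+m}.$$
We assume that $H$ is invertible and condition on $X_I$ throughout. Expectations are over everything else, including $X_O$.

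**Assessing Estimator Quality.** The error matrix of an estimator is
$$R_\theta(\hat\alpha)=\mathbb E_\theta[(\hat\alpha-\alpha)(\hat\alpha-\alpha)^\top],$$
and $\mathrm{MSE}_\theta(\hat\alpha)=\mathrm{Tr}\,R_\theta(\hat\alpha)$. An inequality between error matrices compares the errors for all linear combinations $w^\top\alpha$ at once.

**Pure Estimators.** Let $\hat\alpha_I$ and $\hat\alpha_O$ be the least squares estimators from the two samples. Then $R_\theta(\hat\alpha_I)=\sigma^2H^{-1}$, and $\hat\alpha_O$ has bias $\Delta$. We use three statistics formed from the residuals of $\hat\alpha_I$:
$$s^2=\frac{|y_I-X_I\hat\alpha_I|^2}{k},\qquad Q=\frac{|y_O-X_O\hat\alpha_I|^2}{n},\qquad b=\frac{X_O^\top(y_O-X_O\hat\alpha_I)}{n}.$$

## 4 Variance-Matching Weight Matrices

For a data-dependent scalar $\omega$, define
$$\hat\alpha_\omega=\hat\alpha_I+\omega H^{-1}b.\tag{1}$$
If $n\ge p$, then $b=M(\hat\alpha_O-\hat\alpha_I)$, so (1) is the matrix weighted estimator with $W=I-\omega H^{-1}M$. Formula (1) also makes sense for $n<p$. We write $\hat t=\mathrm{Tr}(H^{-1}M)$ and $t=\mathrm{Tr}(H^{-1}\Sigma)$.

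### 4.1 An Improvement at Every Sample Size

**Proposition 4.1.** *Let $\omega=\dfrac{n}{(n+2)(1+\hat t)}$. For all $n\ge1$, $m\ge p\ge1$ and $\theta\in\Theta$,*
$$R_\theta(\hat\alpha_\omega)\preceq\sigma^2H^{-1}-\sigma^2H^{-1}\,\mathbb E[\omega M]\,H^{-1}\prec R_\theta(\hat\alpha_I).$$

The proof is in App. A.2. For large samples, this guarantees about as much as one extra randomized observation. We next raise the gain to order $\sqrt N$ observations.

### 4.2 The Estimator and Its Finite-Sample Error

**Definition 4.2 (Variance-Matching Estimator).** Let $k\ge1$, $v=\sqrt{2/n+2/k}$ and $\delta\in(0,1/2)$. Put
$$V=v+\delta^{-4}\hat t,\qquad z=\frac{2H^{-1/2}b}{sV},\qquad T=\frac{Q/s^2-1}{V},\qquad c(z)=\delta+(1-2\delta)\frac{\delta}{\delta+|z|^2}.$$
The estimator $\hat\alpha_\star$ is (1) with
$$\omega=\frac{2\,(T+c(z))}{V\,(1+|z|^2)}.$$

The statistic $T$ measures the mismatch between the two residual variances, and its contribution is a one-step method-of-moments update. The term $c(z)$ adds shrinkage toward $\hat\alpha_O$. This shrinkage fades as $|z|$ grows, that is, as the variance equation becomes informative. The term $\delta^{-4}\hat t$ damps the update when the experiment is weak. No unknown parameter enters the definition.

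To describe the error, define the population quantities
$$\bar V=v+\delta^{-4}t,\qquad \zeta=\frac{2H^{-1/2}\Sigma\Delta}{\sigma\bar V},\qquad \Gamma=\frac{2H^{-1/2}\Sigma H^{-1/2}}{\bar V},\qquad \ell=1+|\zeta|^2,\qquad\bar c=c(\zeta),$$
and
$$G_0=\frac{2\bar c}{\ell}\,\Gamma+\left(1+\frac{1-v^2/\bar V^2-\bar c^2}{\ell}\right)\frac{\zeta\zeta^\top}{\ell}.\tag{2}$$
Since $\delta\le\bar c\le1-\delta$ and $v\le\bar V$, the bracket is at least $1-\bar c^2\ge\delta$. Hence
$$G_0\succeq\frac{\delta}{\ell}\,(\Gamma+\zeta\zeta^\top)\succ0.\tag{3}$$

**Theorem 4.3 (Finite-Sample Error Matrix).** *There are universal constants $C,\delta_0>0$, with $C\sqrt{\delta_0}\le1/2$, such that the following holds whenever $v^{1/4}\le\delta\le\delta_0$. For all $p$, $H$ and $\theta\in\Theta$,*
$$R_\theta(\hat\alpha_\star)=\sigma^2H^{-1/2}(I-G)H^{-1/2},\qquad\text{where}\qquad(1-C\sqrt\delta)\,G_0\preceq G\preceq(1+C\sqrt\delta)\,G_0.$$
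*In particular, $R_\theta(\hat\alpha_\star)\prec R_\theta(\hat\alpha_I)$ for every $\theta\in\Theta$.*

The proof is in App. A.3. With $\delta=v^{1/8}$, the hypothesis holds as soon as $n$ and $m-p$ exceed a universal constant.

The comparison with $\hat\alpha_I$ survives averaging over $X_I$. For example, if the randomized treatments are $\mathcal N(0,\Omega)$, the unconditional mean squared error of $\hat\alpha_\star$ is strictly below $\sigma^2\mathrm{Tr}(\Omega^{-1})/(m-p-1)$. This gives the conclusion of Kladny et al.'s theorem for $\hat\alpha_\star$, with a rate and with no condition on $n/m$.

### 4.3 The Optimal Worst-Case Gain

For given $H$ and $\Sigma$, define the guaranteed gain of an estimator by
$$\mathcal G(\hat\alpha)=\inf_{\alpha,\sigma,\Delta}\ \frac{\mathrm{MSE}_\theta(\hat\alpha_I)-\mathrm{MSE}_\theta(\hat\alpha)}{\sigma^2},$$
where the infimum is over all $\theta\in\Theta$ with this $\Sigma$. The minimax value of $\mathrm{MSE}/\sigma^2$ is then $\mathrm{Tr}\,H^{-1}-\sup_{\hat\alpha}\mathcal G(\hat\alpha)$.

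**Theorem 4.4 (Minimax Gain).** *Consider a sequence of problems with $p=o(\sqrt N)$ in which the eigenvalues of $H/m$ and $\Sigma$ stay bounded away from zero and infinity. Then*
$$\sup_{\hat\alpha}\mathcal G(\hat\alpha)=(1+o(1))\,\sqrt{8N}\ \mathrm{Tr}(H^{-1}\Sigma H^{-1}).\tag{4}$$
*The supremum is over all estimators, including those that know $\Sigma$. The estimator $\hat\alpha_\star$ attains (4) whenever $\delta\to0$ and $pv=o(\delta^4)$. One may take $\delta=(pv)^{1/8}$, or $\delta=v^{1/8}$ if $p$ is fixed.*

The proof is in App. A.4. The right side of (4) is asymptotic to $\mathrm{Tr}\,H^{-1}-\mathrm{Tr}(H+\sqrt{8N}\,\Sigma)^{-1}$. In the worst case, the confounded sample is thus worth $\sqrt{8nm/(n+m)}$ randomized samples with treatment covariance $\Sigma$. An unlimited confounded sample is worth $\sqrt{8m}$ of them.

The following heuristic explains the constant when $p=1$. Let $\rho^2=\Delta^\top\Sigma\Delta/\sigma^2$ be small. The variance equation is worth about $2N\rho^2$ samples, and shrinkage at bias scale $\rho$ is worth about $1/\rho^2$. The sum is smallest at $\rho^2=(2N)^{-1/2}$, where it equals $\sqrt{8N}$. The least favorable bias therefore has order $N^{-1/4}$, much larger than the standard error of $\hat\alpha_I$.

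### 4.4 Efficiency in the Sample Limit

For a fixed nonzero bias, the gain can be a constant fraction of the error.

**Theorem 4.5 (Efficiency).** *Fix $p$ and let $n,m\to\infty$, with $H/m\to\Omega\succ0$ and $n/(n+m)\to\lambda\in[0,1]$. Take $\delta=v^{1/8}$ and put*
$$\mathcal V(\theta)=\sigma^2\left(\Omega+\frac{2\lambda}{\sigma^2}\,\Sigma\Delta\Delta^\top\Sigma\right)^{-1}.$$

1. *If $\theta_m\to\theta\in\Theta$, then $mR_{\theta_m}(\hat\alpha_\star)\to\mathcal V(\theta)$.*
2. *For every sequence of estimators $\hat\alpha$ and every neighborhood $\mathcal U$ of $\theta$,*
$$\liminf_{m\to\infty}\ \sup_{\theta'\in\mathcal U}\ m\,\mathrm{MSE}_{\theta'}(\hat\alpha)\ge\mathrm{Tr}\,\mathcal V(\theta).$$

The proof is in App. A.5.

## 5 Comparison with Existing Estimators

Our comparison is analytical and uses the setting of Thm. 4.5.

**Compared Methods.** Let $D=\hat\alpha_O-\hat\alpha_I$, and let $\hat C_I,\hat C_O$ be the usual covariance estimates for the pure estimators. The weights of Kladny et al. satisfy
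$$I-W=\hat C_I(\hat C_I+\hat C_O+\hat\Delta\hat\Delta^\top+\epsilon I)^{-1},\tag{5}$$
where $\epsilon>0$ is fixed and $\hat\Delta$ is a plug-in, ridge or lasso estimate. The weight of Rosenman et al. (2023) that they use as a baseline satisfies
$$I-W=\min\{1,\mathrm{Tr}(\hat C_I)/|D|^2\}\,I.\tag{6}$$
We say that an estimator $\tilde\alpha$ *falls back on the experiment* if, along every sequence $\theta_m\to\theta\in\Theta$, the quantity $m\,\mathbb E|\tilde\alpha-\hat\alpha_I|^2$ is eventually bounded, and tends to zero when the limiting bias $\Delta$ is nonzero.

**Proposition 5.1.** *The estimators (5) and (6) fall back on the experiment. If $\tilde\alpha$ is any estimator that does so and $\tilde\alpha^+=\tilde\alpha+\hat\alpha_\star-\hat\alpha_I$, then along every sequence $\theta_m\to\theta\in\Theta$,*
$$m\,\mathrm{MSE}_{\theta_m}(\tilde\alpha)-m\,\mathrm{MSE}_{\theta_m}(\tilde\alpha^+)\ \longrightarrow\ \sigma^2\mathrm{Tr}\,\Omega^{-1}-\mathrm{Tr}\,\mathcal V(\theta).$$
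*The limit is nonnegative, and it is positive if $\lambda>0$ and $\Delta\ne0$.*

The proof is in App. A.6.

**Fixed Confounding.** For $\Delta\ne0$, the estimators (5) and (6) have the same limiting error as $\hat\alpha_I$. If $p=1$ and $\Omega=\Sigma$, that error exceeds the error of $\hat\alpha_\star$ by the factor $1+2\lambda\rho^2$. This factor approaches three for strong confounding and $n\gg m$.

**Vanishing Confounding.** For $\Delta=O(m^{-1/2})$, Stein shrinkage can have smaller total error than $\hat\alpha_\star$. By Prop. 5.1, the corrected estimator $\tilde\alpha^+$ keeps that advantage to first order and is also efficient at every fixed $\Delta\ne0$.

## 6 Discussion

**Role of the Model.** We make no assumption on the data-generating process beyond those of Kladny et al., but we rely on their model more heavily. If the structural noise variance differs between the two populations, $\hat\alpha_\star$ can be inconsistent. Gaussianity is used in the finite-sample results and determines the constant in (4).

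**Constants and Dimension.** We have not computed $C$ and $\delta_0$, and the sample sizes that our proof of Thm. 4.3 requires are likely to be very large. Prop. 4.1 has no such requirement. Both dominance results hold in every dimension, but we have not determined the minimax gain when $p$ is of order $\sqrt N$ or larger.

## 7 Conclusion

In the linear Gaussian model with hidden confounding, a suitable weight matrix improves on the experiment for every linear combination of the causal effects. For well-conditioned designs of moderate dimension, the largest guaranteed improvement corresponds to $\sqrt{8nm/(n+m)}$ additional randomized samples. One closed-form estimator attains this improvement and is also asymptotically efficient.

## References

- T. B. Armstrong, P. Kline, and L. Sun. Adapting to misspecification. *Econometrica*, 2025.
- J. O. Berger. Selecting a minimax estimator of a multivariate normal mean. *Annals of Statistics*, 10:81–92, 1982.
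- P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9:1301–1309, 1981.
- A. Chen, A. B. Owen, and M. Shi. Data enriched linear regression. *Electronic Journal of Statistics*, 9, 2015.
- S. Chen, B. Zhang, and T. Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522, 2021.
- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.
- E. J. Green and W. E. Strawderman. A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86:1001–1006, 1991.
- G. Z. Gui. Combining observational and experimental data to improve efficiency using imperfect instruments. *Marketing Science*, 2024.
- L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50:1029–1054, 1982.
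- E. C. Hector and R. Martin. Turning the information-sharing dial: efficient inference from different data sources. arXiv:2207.08886, 2022.
- M. Ilse, P. Forré, M. Welling, and J. M. Mooij. Combining interventional and observational data using causal reductions. arXiv:2103.04786, 2021.
- K.-R. Kladny, J. von Kügelgen, B. Schölkopf, and M. Muehlebach. Causal effect estimation from observational and interventional data through matrix weighted linear estimators. *UAI*, 2023. arXiv:2306.06002.
- B. Y. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications*, 25, 1980.
- Z. Lin, P. J. Bickel, and P. Ding. Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310, 2026.
- M. Oberst, A. D'Amour, M. Chen, Y. Wang, D. Sontag, and S. Yadlowsky. Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467, 2022.
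- J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *Journal of the Royal Statistical Society B*, 78:947–1012, 2016.
- E. T. R. Rosenman, G. Basse, A. B. Owen, and M. Baiocchi. Combining observational and experimental datasets using shrinkage estimators. *Biometrics*, 79, 2023.
- D. Rothenhäusler, P. Bühlmann, and N. Meinshausen. Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *Annals of Statistics*, 47, 2019.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.
- Z. Tan. Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli*, 21:574–603, 2015.
- B. Wu, S. Salazar, D. P. Green, and D. M. Blei. The illusion of learning from observational data: an empirical Bayes perspective. arXiv:2604.08853, 2026.

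# Appendix

## A Proofs

### A.1 Normalization

Apply the map $(x,y)\mapsto(H^{-1/2}x,\,(y-\alpha^\top x)/\sigma)$ to all data points. It leaves $\hat t,V,z,T$ and $t,\bar V,\zeta,\Gamma$ unchanged. For both of our choices of $\omega$, it sends $\hat\alpha_\omega$ to $H^{1/2}(\hat\alpha_\omega-\alpha)/\sigma$. In Apps. A.2, A.3 and B we may therefore assume
$$H=I,\qquad\alpha=0,\qquad\sigma=1.$$
Then $e:=\hat\alpha_I\sim\mathcal N(0,I)$, $s^2\sim\chi^2_k/k$ and the observational sample $(x_i,u_i)_{i\le n}$ are mutually independent. Put
$$\beta=\mathbb E[x_iu_i]=\Sigma\Delta,\qquad b_0=\frac1n\sum_ix_iu_i,\qquad Q_0=\frac1n\sum_iu_i^2\sim\chi_n^2/n.$$
By Cauchy–Schwarz, $\beta\beta^\top\preceq\Sigma$. We also have
$$b=b_0-Me,\qquad Q=Q_0-2b_0^\top e+e^\top Me.\tag{A}$$
We fix a nonzero $w\in\mathbb R^p$ and abbreviate $a_w=w^\top a$ for any vector $a$.

### A.2 Proposition 4.1

*Proof.* We have $(w^\top b_0)^2\le Q_0\,w^\top Mw$ and $|Mw|^2\le\hat t\,w^\top Mw$. Integrating over $e$ first gives
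$$\begin{aligned}
\mathbb E(e_w+\omega b_w)^2-|w|^2&=\mathbb E\big[-2\omega\,w^\top Mw+\omega^2\big((w^\top b_0)^2+|Mw|^2\big)\big]\\
&\le\mathbb E\big[\big(-2\omega+\omega^2(Q_0+\hat t)\big)\,w^\top Mw\big].
\end{aligned}\tag{B}$$

For $r\ge0$, let $\mathbb E_r$ denote expectation after reweighting the law by $e^{-r\hat t}=\prod_i\exp(-r|x_i|^2/n)$ and normalizing. Under this law, the pairs $(x_i,u_i)$ remain independent, identically distributed, centered Gaussians. Their precision matrix has increased, so $\mathbb E_ru_1^2\le1$. The Gaussian fourth moment formula gives
$$\mathbb E_r[Q_0\,w^\top Mw]=\mathbb E_r[u_1^2]\,\mathbb E_r[(w^\top x_1)^2]+\tfrac2n\big(\mathbb E_r[u_1w^\top x_1]\big)^2\le\big(1+\tfrac2n\big)\,\mathbb E_r[w^\top Mw].$$
Multiply by the normalizing constant and integrate, using $(1+\hat t)^{-2}=\int_0^\infty r\exp(-r-r\hat t)\,dr$. This yields
$$\mathbb E[\omega^2Q_0\,w^\top Mw]\le\big(1+\tfrac2n\big)\,\mathbb E[\omega^2\,w^\top Mw].$$
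Since $\omega(1+2/n+\hat t)\le1$, the right side of (B) is at most $-\mathbb E[\omega\,w^\top Mw]$, which is negative. ∎

### A.3 Theorem 4.3

For a random scalar or vector $\xi$ and a deterministic $a\ge0$, we write $\xi=O_*(a)$ if the following holds. For every $q\ge2$ there are $C_q,\delta_q>0$, depending only on $q$, such that $(\mathbb E|\xi|^q)^{1/q}\le C_qa$ whenever $v^{1/4}\le\delta\le\delta_q$. By Hölder's inequality, $O_*(a)\,O_*(a')=O_*(aa')$. We put
$$\eta=\delta^4,\qquad\hat\Gamma=2M/V,\qquad\hat\ell=1+|z|^2,\qquad\mu=w^\top\Gamma w,\qquad A=\mu+\zeta_w^2.$$

*Proof.* **Step 1: an exact identity.** Write $c=c(z)$. Then $\hat\alpha_\star=e+g$, where $g=sz(T+c)/\hat\ell$. Hold $s$ and the observational sample fixed, and let $\partial$ be the derivative with respect to $e$ in direction $w$. By (A),
$$\partial z=-\hat\Gamma w/s,\qquad\partial T=-z_w/s,\qquad\partial\hat\ell=-2z^\top\hat\Gamma w/s.$$
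The function $g$ is smooth in $e$, and it and its derivatives grow at most polynomially. Gaussian integration by parts therefore gives $\mathbb E[e_wg_w]=\mathbb E[\partial g_w]$; the bounds in Step 2 justify integrating over the remaining variables. Hence
$$w^\top Gw=-2\,\mathbb E[\partial g_w]-\mathbb E[g_w^2]=\mathbb E[F_1+F_2-F_3+F_4],$$
where
$$F_1=\frac{2(T+c)\,w^\top\hat\Gamma w}{\hat\ell},\qquad F_2=\frac{2z_w^2}{\hat\ell},\qquad F_3=g_w^2=\frac{s^2z_w^2(T+c)^2}{\hat\ell^2},$$
$$F_4=\frac{2z_w}{\hat\ell}\left(\nabla c(z)-\frac{2(T+c)z}{\hat\ell}\right)^{\!\top}\hat\Gamma w.$$

**Step 2: the four terms.** The gradient of $c$ satisfies $|\nabla c(z)|\le2\delta|z|/(\delta+|z|^2)^2\le\delta^{-1/2}$. With $T_0$ as in Lemma B.1, parts (c) and (e) of that lemma give
$$T+c=T_0+\bar c+O_*(\delta^{7/2})=O_*(\sqrt\ell),\qquad z_w=O_*(\sqrt A),\qquad z_w^2=\zeta_w^2+O_*(\delta^2A).\tag{C}$$

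Parts (a), (b) and (d) give $w^\top\hat\Gamma w/\hat\ell=(\mu/\ell)\big(1+O_*(\eta/\sqrt\ell)\big)$. The factor $1/\sqrt\ell$ in this error offsets the size of $T+c$, so
$$F_1=\frac{2\mu}{\ell}\big(T_0+\bar c+O_*(\delta^{7/2})\big).$$

Both $s^2$ and $\ell/\hat\ell$ equal $1+O_*(\eta)$. By (C), $(T+c)^2/\ell=(T_0+\bar c)^2/\ell+O_*(\delta^{7/2})=O_*(1)$. Therefore
$$F_2=\frac{2\zeta_w^2}{\ell}+O_*\Big(\frac{\delta^2A}{\ell}\Big),\qquad F_3=\frac{\zeta_w^2(T_0+\bar c)^2}{\ell^2}+O_*\Big(\frac{\delta^2A}{\ell}\Big).$$

Finally, $|T+c|\,|z|/\hat\ell\le|T+c|/\hat\ell^{1/2}=O_*(1)$, and $\hat\Gamma w=O_*(\delta^2\sqrt\mu)$ by part (b). Thus
$$F_4=O_*\Big(\frac{\sqrt A}{\ell}\cdot\delta^{-1/2}\cdot\delta^2\sqrt\mu\Big)=O_*\Big(\frac{\delta^{3/2}A}{\ell}\Big).$$

**Step 3: expectations.** We have $\mathbb ET_0=0$ and $\mathbb ET_0^2=v^2/\bar V^2+\ell-1$. The leading terms therefore have total expectation
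$$\frac{2\bar c\mu}{\ell}+\frac{2\zeta_w^2}{\ell}-\frac{\zeta_w^2\,(v^2/\bar V^2+\ell-1+\bar c^2)}{\ell^2}=w^\top G_0w.$$
For $\delta$ below a universal constant, and with a universal $C$, we obtain
$$|w^\top(G-G_0)w|\le C\delta^{3/2}A/\ell\le C\sqrt\delta\;w^\top G_0w,$$
where the last step is (3). Since $w$ was arbitrary, the theorem follows after decreasing $\delta_0$ so that $C\sqrt{\delta_0}\le1/2$. ∎

The proof also shows that $\mathbb Eg_w^2\le C'A$ for a universal $C'$. Sum this over an orthonormal basis, use $\mathrm{Tr}\,\Gamma\le2\delta^4$, and undo the normalization. This gives
$$\mathbb E|\hat\alpha_\star-\hat\alpha_I|^2\le C'\sigma^2\|H^{-1}\|\,(2\delta^4+|\zeta|^2).\tag{D}$$

### A.4 Theorem 4.4

*Proof.* **The estimator attains (4).** The assumption $p=o(\sqrt N)$ implies $N\to\infty$, $k\sim m$ and $v\sim\sqrt{2/N}$. Moreover, $t=O(p/m)=O(pv^2)=o(\delta^4v)$, so $\bar V\sim v$. Hence
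$$2\,\mathrm{Tr}(H^{-1}\Gamma)=\frac4{\bar V}\mathrm{Tr}(H^{-1}\Sigma H^{-1})\sim\sqrt{8N}\,\mathrm{Tr}(H^{-1}\Sigma H^{-1}).$$
Thm. 4.3 applies eventually. It shows that the normalized gain at $\theta$ is $\mathrm{Tr}(H^{-1}G)\ge(1-C\sqrt\delta)\,\mathrm{Tr}(H^{-1}G_0)$. We distinguish two cases.

If $|\zeta|\le\delta$, then $\bar c\ge\delta+(1-2\delta)/(1+\delta)\ge1-2\delta$. The first term of (2) gives
$$\mathrm{Tr}(H^{-1}G_0)\ge\frac{1-2\delta}{1+\delta^2}\cdot2\,\mathrm{Tr}(H^{-1}\Gamma).$$

If $|\zeta|>\delta$, then $|\zeta|^2/\ell\ge\delta^2/2$, and (3) gives $\mathrm{Tr}(H^{-1}G_0)\ge\delta^3/(2\|H\|)$. On the other hand, $2\,\mathrm{Tr}(H^{-1}\Gamma)\le4\delta^4\|H^{-1}\|$. The condition number of $H$ is bounded and $\delta\to0$, so eventually $\mathrm{Tr}(H^{-1}G_0)\ge2\,\mathrm{Tr}(H^{-1}\Gamma)$.

Both bounds are uniform in $(\alpha,\sigma,\Delta)$. Thus $\mathcal G(\hat\alpha_\star)\ge(1-o(1))\sqrt{8N}\,\mathrm{Tr}(H^{-1}\Sigma H^{-1})$.

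**No estimator gains more.** Fix $\epsilon>0$. Choose a smooth, even, compactly supported density $f$ with
$$\int x^2f\le1+\epsilon,\qquad\int (f')^2/f\le1+\epsilon.$$
Such an $f$ is obtained by smoothly truncating the square root of the standard normal density, squaring and normalizing. Let $\xi_0,\dots,\xi_p$ be independent with density $f$, and put $h=(2N)^{-1/4}$. Define a prior by
$$\alpha=h\Sigma^{-1/2}(\xi_1,\dots,\xi_p)^\top,\qquad\phi:=\log\sigma=h\xi_0,\qquad\Delta=-\alpha.$$
Uniformly on its support, $\sigma=1+o(1)$ and $\alpha^\top\Sigma\alpha=O(ph^2)=o(1)$. The support therefore lies in $\Theta$ eventually.

Under this prior, the law of $X_O$ is fixed. The observational outcomes are independent of $X_O$ and have law $\mathcal N(0,\tau^2)$, where $\tau^2=\sigma^2-\alpha^\top\Sigma\alpha=1+o(1)$. The interventional outcomes have law $\mathcal N(X_I\alpha,\sigma^2I)$. Let $L$ be the likelihood and $\pi$ the prior density of $(\alpha,\phi)$.

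Put $\lambda_m=n/(n+m)$. For $w\in\mathbb R^p$, define
$$a=\frac{\lambda_m\,\alpha^\top\Sigma w}{\sigma^2},\qquad\mathcal D=w^\top\nabla_\alpha+a\,\partial_\phi,\qquad S=\mathcal D\log L+\mathcal D\log\pi-2a.$$
Since $\partial_\phi a=-2a$, the function $S\pi L$ is the divergence of the vector field $\pi L\cdot(w,a)$. Let $\hat\alpha$ be any estimator with finite Bayes risk, and let $\mathbb E$ now include the prior. Integration by parts in $(\alpha,\phi)$ gives
$$\mathbb E[(\hat\alpha-\alpha)S]=w.\tag{E}$$

We next bound $\mathbb E[\sigma^2S^2]$. All error terms below are uniform in $w$. We have $\mathcal D\log\sigma=a$ and $\mathcal D\log\tau=-(1-\lambda_m)\,\alpha^\top\Sigma w/\tau^2$. Given the parameter, $\mathcal D\log L$ thus has mean zero and variance
$$\frac{w^\top Hw}{\sigma^2}+2\left(\frac{m\lambda_m^2}{\sigma^4}+\frac{n(1-\lambda_m)^2}{\tau^4}\right)(\alpha^\top\Sigma w)^2.$$
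Here $m\lambda_m^2+n(1-\lambda_m)^2=N$ and $\mathbb E(\alpha^\top\Sigma w)^2\le(1+\epsilon)h^2w^\top\Sigma w$. The rest of $S$ is
$$\frac1h\sum_{j=1}^p(\Sigma^{1/2}w)_j\frac{f'}{f}(\xi_j)+a\left(\frac1h\frac{f'}{f}(\xi_0)-2\right).$$
The first summand has second moment at most $(1+\epsilon)h^{-2}w^\top\Sigma w$. The second has second moment $O(w^\top\Sigma w)$, which is negligible in comparison. Since $2Nh^2=h^{-2}=\sqrt{2N}$, we eventually have, for all $w$,
$$\mathbb E[\sigma^2S^2]\le w^\top Jw,\qquad J:=H+(1+2\epsilon)\sqrt{8N}\,\Sigma.$$

For $u\in\mathbb R^p$, take $w=J^{-1}u$. Then (E) and Cauchy–Schwarz give
$$\mathbb E\big[(u^\top(\hat\alpha-\alpha))^2/\sigma^2\big]\ge u^\top J^{-1}u.$$
Sum over an orthonormal basis and use $(H+K)^{-1}\succeq H^{-1}-H^{-1}KH^{-1}$ for $K\succeq0$. The supremum of $\mathrm{MSE}_\theta(\hat\alpha)/\sigma^2$ is then at least
$$\mathrm{Tr}\,H^{-1}-(1+2\epsilon)\sqrt{8N}\,\mathrm{Tr}(H^{-1}\Sigma H^{-1}).$$
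This also holds trivially if the Bayes risk is infinite. Letting $\epsilon\to0$ completes the proof. ∎

### A.5 Theorem 4.5

*Proof.* **Part 1.** We have $t=O(v^2)$ and $\delta^4=\sqrt v$, so $\bar V/v\to1$. Also $\Gamma\to0$ and $1/(mv^2)\to\lambda/2$. Therefore
$$\zeta\to\zeta_\infty:=\sqrt{2\lambda}\,\Omega^{-1/2}\Sigma\Delta/\sigma.$$
If $\zeta_\infty=0$, then $G_0\to0$. If $\zeta_\infty\ne0$, then $\bar c\to0$. In both cases, (2) and Thm. 4.3 give
$$I-G\to I-\frac{\zeta_\infty\zeta_\infty^\top}{1+|\zeta_\infty|^2}=(I+\zeta_\infty\zeta_\infty^\top)^{-1}.$$
Hence $mR_{\theta_m}(\hat\alpha_\star)\to\sigma^2\Omega^{-1/2}(I+\zeta_\infty\zeta_\infty^\top)^{-1}\Omega^{-1/2}=\mathcal V(\theta)$.

**Part 2.** Let $U=Y-\alpha^\top X$, with $\alpha$ taken from the fixed parameter $\theta$. Under $\theta$, the observational law of $X$ given $U$ is $\mathcal N(\kappa U,\Psi)$, where $\kappa=\Sigma\Delta/\sigma^2$ and $\Psi\succ0$.

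For small $a\in\mathbb R^p$, define a new parameter as follows. The causal effect is $\alpha+a$. In the observational setting, the law of $X$ given $U$ is unchanged, and $U$ is centered normal with standard deviation $\sigma\exp\big((1-\lambda_m)\kappa^\top a\big)$. This is a point of $\Theta$ within $O(|a|)$ of $\theta$, uniformly in $m$. Its structural noise $U-a^\top X$ has variance
$$\sigma(a)^2=\sigma^2\exp\big(2(1-\lambda_m)\kappa^\top a\big)\,(1-\kappa^\top a)^2+a^\top\Psi a.$$
Thus $\nabla\log\sigma(a)=-\lambda_m\kappa+O(|a|)$. The Fisher information for $a$ in the two samples is
$$\begin{aligned}
\mathcal I(a)&=\frac{H}{\sigma(a)^2}+2m\,\nabla\log\sigma(a)\,\nabla\log\sigma(a)^\top+2n(1-\lambda_m)^2\kappa\kappa^\top\\
&=m\big(\mathcal V(\theta)^{-1}+O(|a|)+o(1)\big),
\end{aligned}$$
where we used $m\lambda_m^2+n(1-\lambda_m)^2=m\lambda_m$.

Take a fixed smooth prior $\pi$ supported in $\{|a|\le r\}$, with finite Fisher information matrix $\mathcal I_\pi$. Choose $r$ small enough that the corresponding parameters lie in $\mathcal U$. The van Trees inequality, which is the argument following (E) with a constant vector field, bounds the Bayes mean squared error below by $\mathrm{Tr}\big(\int\mathcal I\,d\pi+\mathcal I_\pi\big)^{-1}$. Multiply by $m$, let $m\to\infty$, and then let $r\to0$. ∎

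### A.6 Proposition 5.1

*Proof.* Put $\hat\nu=\mathrm{Tr}\,\hat C_I$. It equals $s^2\,\mathrm{Tr}\,H^{-1}$ up to a deterministic factor tending to one. Hence it is independent of $D$, and $\mathbb E\hat\nu^2=O(m^{-2})$. Along $\theta_m\to\theta$, the pure estimators have covariances tending to zero, so $D\to\Delta$ in $L^2$.

For (5), we have $|\tilde\alpha-\hat\alpha_I|\le\hat\nu|D|/\epsilon$, whatever the choice of $\hat\Delta$. Thus $m\,\mathbb E|\tilde\alpha-\hat\alpha_I|^2\to0$.

For (6), we have $m|\tilde\alpha-\hat\alpha_I|^2\le\min\{m\hat\nu,\ m\hat\nu^2/|D|^2\}$. The first bound is uniformly integrable. The second tends to zero in probability if $\Delta\ne0$. So both estimators fall back on the experiment.

Now let $\tilde\alpha$ be any estimator that falls back. If $\Delta\ne0$, then $\tilde\alpha-\hat\alpha_I=\tilde\alpha^+-\hat\alpha_\star$ is $o(m^{-1/2})$ in $L^2$, and the claim follows from Thm. 4.5. If $\Delta=0$, then $\zeta\to0$, and (D) shows that $\tilde\alpha^+-\tilde\alpha$ is $o(m^{-1/2})$ in $L^2$. Since $m\,\mathrm{MSE}(\tilde\alpha)$ is bounded, the difference of the scaled errors tends to zero. This is the stated limit, because $\mathcal V(\theta)=\sigma^2\Omega^{-1}$ when $\Delta=0$. The sign of the limit follows from the definition of $\mathcal V$. ∎

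## B Additional Lemma

We use the normalization of App. A.1 and the notation of App. A.3. In particular, $v\le\eta$.

**Lemma B.1.** *The following estimates hold.*

- **(a)** $\mathrm{Tr}\,\Gamma\le2\eta$, $\ v\sqrt\ell\le3\eta$, *and* $v|\zeta_w|\le\sqrt{2\eta\mu}$.
- **(b)** $s^2=1+O_*(v)$, $\ w^\top\hat\Gamma w=\mu(1+O_*(v))$, *and* $\hat\Gamma w=O_*(\sqrt{\eta\mu})$.
- **(c)** $z_w=\zeta_w+O_*(\sqrt{\eta\mu})$ *and* $z=\zeta+O_*(\eta)$.
- **(d)** $\ell/\hat\ell=1+O_*(\eta/\sqrt\ell)$.
- **(e)** $T=T_0+O_*(\eta)$, *where* $T_0=(Q_0-s^2)/\bar V-\zeta^\top e$. *Moreover,* $\mathbb ET_0=0$, $\ \mathbb ET_0^2=v^2/\bar V^2+|\zeta|^2$, *and* $T_0=O_*(\sqrt\ell)$.

*Proof.* We use two standard facts about the $L^q$ norm $\|\cdot\|_q$ for $q\ge2$. First, the average of $j$ independent copies of a centered variable $\xi$ has norm at most $C_q\|\xi\|_q/\sqrt j$, by the Marcinkiewicz–Zygmund inequality. Second, Minkowski's inequality gives, for a random vector $\xi$,
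$$\big\||\xi|\big\|_q^2\le\sum_j\|\xi_j\|_q^2.\tag{F}$$

**(a)** By definition, $t\le\eta\bar V$ and $v\le\bar V$. Thus $\mathrm{Tr}\,\Gamma=2t/\bar V\le2\eta$. From $\beta\beta^\top\preceq\Sigma$ we get
$$v^2\zeta_w^2\le\frac{4v^2\,w^\top\Sigma w}{\bar V^2}=\frac{2v^2\mu}{\bar V}\le2\eta\mu.$$
Summing over an orthonormal basis gives $v^2|\zeta|^2\le4\eta^2$. Hence $v\sqrt\ell\le v+v|\zeta|\le3\eta$.

**(b)** Let $\chi\sim\chi^2_j/j$ with $j\in\{n,k\}$. Then $\chi=1+O_*(v)$. Also $1/\chi=O_*(1)$, because $\mathbb E\chi^{-q}$ is bounded over $j\ge4q$, and $j\ge2/v^2\ge2\delta^{-8}$. By the inequalities of Minkowski and Jensen, both properties pass to convex combinations.

Diagonalizing $\Sigma$ shows that $\hat t/t$ is a convex combination of $\chi^2_n/n$ variables. In turn, $V/\bar V$ is a convex combination of $1$ and $\hat t/t$. We also have $w^\top Mw/w^\top\Sigma w\sim\chi^2_n/n$ and $|s-1|\le|s^2-1|$. Consequently,
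$$s,\qquad\hat t/t,\qquad V/\bar V,\qquad w^\top Mw/w^\top\Sigma w$$
all equal $1+O_*(v)$, as do their reciprocals and fixed products of these. This proves the first two claims. The third follows from $|\hat\Gamma w|^2\le\mathrm{Tr}(\hat\Gamma)\,w^\top\hat\Gamma w$ and $\mathrm{Tr}\,\hat\Gamma=2\hat t/V\le2\eta$.

**(c)** The variable $w^\top(b_0-\beta)$ is an average of $n$ independent centered products of Gaussians, so it is $O_*(v\sqrt{w^\top\Sigma w})$. Given $M$, the variable $w^\top Me$ is centered normal with variance $|Mw|^2\le\hat t\,w^\top Mw$, so it is $O_*(\sqrt{t\,w^\top\Sigma w})$. By (A),
$$\frac{w^\top(b-\beta)}{\bar V}=O_*\left(\frac{v+\sqrt t}{\sqrt{\bar V}}\,\sqrt\mu\right)=O_*(\sqrt{\eta\mu}).$$
Now write
$$z=\frac{\bar V}{sV}\left(\zeta+\frac{2(b-\beta)}{\bar V}\right).$$
The prefactor is $1+O_*(v)$. Using (a), we obtain $z_w-\zeta_w=O_*(v|\zeta_w|+\sqrt{\eta\mu})=O_*(\sqrt{\eta\mu})$. By (F), it follows that $z-\zeta=O_*(\sqrt{\eta\,\mathrm{Tr}\,\Gamma})=O_*(\eta)$.

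**(d)** The function $x\mapsto\sqrt{1+|x|^2}$ is 1-Lipschitz and at least one. Therefore $r=(\hat\ell/\ell)^{1/2}$ satisfies
$$|r-1|\le|z-\zeta|/\sqrt\ell,\qquad1/r\le1+|z-\zeta|.$$
The claim follows from (c) and the identity $r^{-2}-1=(1-r)(1+r)/r^2$.

**(e)** The variables $Q_0$, $s^2$ and $e$ are independent. We have $\mathbb E(Q_0-s^2)=0$, $\mathrm{Var}(Q_0-s^2)=2/n+2/k=v^2$ and $Q_0-s^2=O_*(v)$. This gives the three statements about $T_0$. By (A),
$$T=\frac{\bar V}{s^2V}\left(T_0+\frac{e^\top Me-2(b_0-\beta)^\top e}{\bar V}\right).$$
Given $M$, the variable $e^\top Me$ is a weighted sum of $\chi^2_1$ variables with total weight $\hat t$, so it is $O_*(t)$. Given $b_0$, the variable $(b_0-\beta)^\top e$ is centered normal with standard deviation $|b_0-\beta|$, which is $O_*(v\sqrt t)$ by (F).

Since $t/\bar V\le\eta$ and $v\sqrt t/\bar V\le\sqrt{v\eta}\le\eta$, the fraction inside the bracket is $O_*(\eta)$. The prefactor is $1+O_*(v)$. Hence $T-T_0=O_*(v\sqrt\ell+\eta)$, which is $O_*(\eta)$ by (a). ∎
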